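# Local Optimality in Weighted Motzkin-Straus Programs over a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the quadratic program $\min\{x^TBx \mid e^Tx=1,\ x\ge0\}$, where $B$ has an arbitrary positive diagonal and each coupling $B_{ij}/\sqrt{B_{ii}B_{jj}}$ either is at least 1 or belongs to a fixed finite set $\Sigma$ of rationals in $[0,1)$. The weighted Motzkin-Straus program has $\Sigma=\{0\}$. Assuming FPT $\ne$ W[1], we show that local optimality can be recognized in polynomial time exactly when semidefiniteness of matrices over $\Sigma$ is described by finitely many forbidden submatrices.

We then give a numerical test that needs no complexity assumption. If any two of the numbers $1-a$, $a\in\Sigma$, differ by a factor greater than 2, recognition takes polynomial time. If some two differ by a factor less than $1.9805\ldots$, it is coNP-complete. Neither constant can be improved. The positive result comes from a finiteness theorem for Euclidean point sets with few distances.

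## 1 Introduction

### 1.1 The Problem of Interest

Let $B$ be a symmetric matrix with positive diagonal, and consider

$$\boxed{\begin{array}{lll}\min&:&x^TBx\\ \text{s.t.}&&e^Tx=1\\&&x\ge0.\end{array}}\tag{P}$$

The numbers $B_{ij}/\sqrt{B_{ii}B_{jj}}$, $i\ne j$, will be called the *couplings* of $B$. The basic example is due to Motzkin and Straus [16].

**Proposition 1** *If $B=I+A$, where $A$ is the adjacency matrix of a graph $H$, then the optimal value of* **P** *is $1/\alpha(H)$, where $\alpha(H)$ is the stability number.*

Checking local optimality in quadratic programs is NP-hard [17, 18]. Gibbons, Hearn, Pardalos and Ramana [9] showed that for the Motzkin-Straus program it takes polynomial time. They also gave a version with vertex weights, in which every coupling is 0 or at least 1. They asked for a characterization of its local optima, and for broad classes of quadratic programs in which local optimality is tractable. The regularized programs of [2, 3] also have couplings that are 0 or at least 1.

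Here we admit couplings between 0 and 1. An *alphabet* is a finite set $\Sigma$ of rationals in $[0,1)$. The problem **LOC**$(\Sigma)$ is as follows.

> Given a rational symmetric matrix $B$ with positive diagonal, each of whose couplings lies in $\Sigma\cup[1,\infty)$, and a rational feasible point $\bar x$, decide whether $\bar x$ is a local minimum of **P**.

The diagonal, which carries the vertex weights, is part of the input. Define the *spacing* of $\Sigma$ by

$$\kappa(\Sigma)=\min\left\{\frac{1-a}{1-b}\ \middle|\ a,b\in\Sigma,\ a<b\right\},$$

with $\kappa(\Sigma)=\infty$ if $|\Sigma|\le 1$. With $\rho_0$ the real root of $\rho^3=\rho+1$, put

$$\lambda^*=\rho_0^{1/2}+\rho_0^{-1/2}=2.0198\ldots,\qquad \kappa^*=\frac{\lambda^*}{\lambda^*-1}=1.9805\ldots$$

The following are proved for every fixed alphabet.

1. If $\kappa(\Sigma)>2$, then LOC$(\Sigma)$ is solvable in polynomial time.
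2. If $\kappa(\Sigma)<\kappa^*$, then LOC$(\Sigma)$ is coNP-complete, even when all couplings lie in $\Sigma$.
3. Assuming FPT $\ne$ W[1], LOC$(\Sigma)$ is solvable in polynomial time if and only if there are finitely many minimal non-semidefinite matrices with unit diagonal and off-diagonal entries in $\Sigma$.

Moreover, every rational spacing strictly between $\kappa^*$ and 2 occurs both for a polynomial alphabet and for a coNP-complete one.

The algorithm of [9] rests on a forbidden subgraph with three vertices. Statement 3 says that, in this family of problems, a finite forbidden list is the only source of tractability. Such lists are known for copositive matrices with entries $0,\pm1$ [11] and for graphs with least eigenvalue at least $-2$ [13]. The closest earlier result is the following theorem of Jiang and Polyanskii [12], from which the constant $\lambda^*$ comes.

**Proposition 2** *The class of graphs with least eigenvalue at least $-\lambda$ is defined by finitely many forbidden induced subgraphs if and only if $\lambda<\lambda^*$.*

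This concerns the alphabets $\{0,1/\lambda\}$. Our finiteness theorem allows any number of letters. Proposition 2 is used only in §5.4.

### 1.2 Notation

The vector of all ones is $e$, and $J=ee^T$. The principal submatrix of $M$ on an index set $C$ is $M_C$. A vector $y$ is *negative* for $M$ if $y^TMy<0$. "Semidefinite" means positive semidefinite.

An *obstruction* is a symmetric matrix that is not semidefinite, although all its proper principal submatrices are. We write $N(\Sigma)$ for the supremum of the orders of obstructions with unit diagonal and off-diagonal entries in $\Sigma$, with $N(\Sigma)=0$ if there are none.

### 1.3 Optimality and Related Conditions

For a feasible $\bar x$, put $\nu=\bar x^TB\bar x$ and

$$S=\{i\mid \bar x_i>0\},\qquad T=\{i\mid \bar x_i=0,\ (B\bar x)_i=\nu\}.$$

The point $\bar x$ is a *first order point* if $B\bar x\ge\nu e$, in which case equality holds on $S$. It is a *second order point* if, in addition, $y^TBy\ge0$ for all $y$ supported on $S$ with $e^Ty=0$. The criterion of Majthay [15] and Contesse [4], applied to **P**, reads as follows.

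**Proposition 3** *A feasible point $\bar x$ is a local minimum of* **P** *if and only if it is a first order point and $y^TBy\ge0$ for all $y$ supported on $S\cup T$ with $e^Ty=0$ and $y_T\ge0$.*

### 1.4 Outline of the Paper

In §2 and §3, local optimality is expressed in terms of obstructions. In §4 we prove that $N(\Sigma)$ is finite when $\kappa(\Sigma)>2$. The complexity results are in §5.

## 2 A Semidefiniteness Lemma

The first lemma is a version, with free variables, of a standard fact about minimal non-copositive matrices [5].

**Lemma 1**

1. *The negative vectors of an obstruction have no zero entries, and they all have the same sign pattern up to a global change of sign.*
2. *Let $M$ be a symmetric matrix indexed by $S\cup T$, and let $Y=\{y\mid y_T\ge0\}$. Then $Y$ contains a negative vector if and only if some $M_C$ is an obstruction whose sign pattern is constant on $C\cap T$.*

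**Proof:** If $y,z$ are negative and $y^TMz\le0$, then $y+tz$ is negative for all $t\ge0$. The inequality $y^TMz\le0$ can always be arranged by replacing $z$ with $-z$.

In an obstruction, no negative vector has a zero entry. Hence no entry of $y+tz$ changes sign, and *1* follows.

In *2*, sufficiency is clear. For necessity, take a negative $y\in Y$ with minimal support $C$. Suppose that a negative $z$ has support properly contained in $C$, and choose its sign so that $y^TMz\le0$. By minimality, $z\notin Y$. Increase $t$ until an entry of $y+tz$ in $C\cap T$ first vanishes. This gives a negative vector in $Y$ with smaller support, a contradiction. So $M_C$ is an obstruction, and $y$ exhibits its sign pattern. □

An obstruction as in *2* will be called *active*.

**Lemma 2** *An obstruction with unit diagonal and an off-diagonal entry of absolute value at least 1 has order at most 3.*

**Proof:** Otherwise all its principal submatrices of order 3 are semidefinite. The entry is then $\pm1$, and the two corresponding rows agree up to that sign. Deleting one of them, with its column, leaves a matrix that is still not semidefinite, a contradiction. □

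## 3 Local Optimality

**Theorem 1** *Let $B$ be nonnegative with positive diagonal. A first order point $\bar x$ is a local minimum of* **P** *if and only if $B_{S\cup T}$ has no active obstruction. It is a second order point if and only if $B_S$ is semidefinite.*

**Proof:** For $y$ supported on $S\cup T$, let $y'=y-(e^Ty)\bar x$. Then $e^Ty'=0$, $y'_T=y_T$, and

$$y^TBy=y'^TBy'+\nu(e^Ty)^2.$$

Since $\nu>0$, the constraint $e^Ty=0$ can be dropped from the conditions in §1.3. Now apply Lemma 1. □

This settles the question of [9] about the weighted program. There, after symmetrization, $B_{ii}=1/w_i$, $B_{ij}=0$ on the edges of a graph $G$, and $B_{ij}\ge(B_{ii}+B_{jj})/2$ on its nonedges. Call a nonedge $ij$ *tight* if $B_{ij}=B_{ii}=B_{jj}$.

**Corollary 1** *A first order point of the weighted Motzkin-Straus program is a local minimum if and only if the following hold inside $S\cup T$.*

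1. *Every nonedge that is not tight has both ends in $T$.*
2. *If $uv$ and $uv'$ are tight and $vv'$ is an edge, then $T$ contains $u$ and at least one of $v,v'$.*

*It is a second order point if and only if $S$ induces a complete multipartite graph whose nonedges are all tight.*

**Proof:** Tight nonedges have coupling 1, and the other nonedges have coupling greater than 1. By Lemma 2, the obstructions are the pairs in *1*, with signs $(+,-)$, and the triples $(u,v,v')$ in *2*, with signs $(+,-,-)$. □

For the hardness proofs we need to pass from a cone back to a program. The vertex weights make this possible.

**Lemma 3** *Let $Q$ be a nonnegative rational symmetric matrix with unit diagonal, indexed by $S\cup T$, where $S\ne\emptyset$. Suppose every row in $T$ has a positive entry in a column of $S$. In polynomial time one can construct a matrix $B$ with the same couplings as $Q$, and a point that is a local minimum of* **P** *if and only if $Q$ has no negative vector with $y_T\ge0$.*

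**Proof:** Let $\xi$ be the characteristic vector of $S$. Then $b=Q\xi>0$. Put $D=\operatorname{diag}(1/b_i)$, $B=DQD$ and $\bar x=D^{-1}\xi/(b^T\xi)$. The point $\bar x$ is feasible, has support $S$, and satisfies $B\bar x=e/(b^T\xi)$. Apply Theorem 1 and Lemma 1. □

## 4 A Finiteness Theorem for Obstructions

In this section the letters may be negative or irrational.

**Theorem 2** *If $\Sigma\subset(-1,1)$ is finite and $\kappa(\Sigma)>2$, then $N(\Sigma)<\infty$.*

Put $\mathcal D=\{2(1-a)\mid a\in\Sigma\}$ and $\delta(x,y)=\|x-y\|^2$. A *$\mathcal D$-set* is a finite subset of a Euclidean space in which $\delta(x,y)\in\mathcal D$ for all $x\ne y$. A semidefinite matrix with unit diagonal and other entries in $\Sigma$ is the Gram matrix of a $\mathcal D$-set.

For $d\in\mathcal D$, let $d^-$ be the next smaller element of $\mathcal D\cup\{0\}$. With $\theta=1-1/\kappa(\Sigma)$, the hypothesis says

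$$d-d^-\ge\theta d,\qquad \theta>1/2.\tag{1}$$

We shall decompose every $\mathcal D$-set in a bounded number of rounds and then apply Higman's lemma. This last step follows [6, 8]. The use of Ramsey's theorem to find large regular simplices is familiar from spherical codes [1]. The idea that long paths in homogeneous arrays are what prevents such a decomposition comes from work on shrub-depth [14].

### 4.1 Homogeneous Arrays

An *array* is a family of points $x_i^a$ of a $\mathcal D$-set, with rows indexed by $a$ and columns by $i$. Repetitions are allowed. It is *homogeneous* if there are numbers $\delta_{ij},\hat\delta_{ij}$ with

$$\delta(x_i^a,x_j^a)=\delta_{ij}\ \ \text{for all }a,\qquad \delta(x_i^a,x_j^b)=\hat\delta_{ij}\ \ \text{for all }a<b.$$

By Ramsey's theorem, an array with a given number of columns and sufficiently many rows has a homogeneous subarray with any prescribed number of rows. We may also require membership in a given set of points to be constant along each column.

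The *level* of column $i$ is $d_i=\hat\delta_{ii}$. Thus a column is a regular simplex of squared side $d_i$, or a single repeated point. Two columns $i,j$ are *linked* if $\delta_{ij}<\max(d_i,d_j)$. Put $r_i=x_i^1-x_i^2$, so that $\|r_i\|^2=d_i$, and let $u_i=r_i/\|r_i\|$ when $d_i>0$.

**Lemma 4** *There is $t_0$, depending only on $\mathcal D$, such that in every homogeneous array with at least $t_0$ rows, $\hat\delta_{ij}=\hat\delta_{ji}$ and the following hold.*

1. *If $i,j$ are not linked, then $\delta_{ij}=\hat\delta_{ij}$ and $r_i\perp r_j$.*
2. *If $i,j$ are linked and $d_i\ge d_j$, then $\hat\delta_{ij}=d_i$, $d_j>0$, $\langle r_i,r_j\rangle=d_i-\delta_{ij}$, and $\langle u_i,u_j\rangle\ge\theta$.*
3. *If $i,j$ are linked and $d_i>d_j$, then $d_j=d_i^-$ and $\langle u_i,u_j\rangle^2>1/2$.*

**Proof:** Let $c_i$ and $c_i'$ be the centroids of column $i$ over the first $s$ rows and the next $s$ rows. Then $\|c_i-c_i'\|^2=d_i/s$. Averaging over pairs of rows gives

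$$\hat\delta_{ij}=\|c_i-c_j'\|^2+\frac{s-1}{2s}(d_i+d_j)=\|c_i-c_j\|^2+\frac{d_i+d_j}2+O(s^{-1/2}),$$

with an implied constant depending only on $\mathcal D$. Since $\mathcal D$ is finite, for large $s$ we obtain $\hat\delta_{ij}=\hat\delta_{ji}\ge(d_i+d_j)/2$. Assume $d_i\ge d_j$. By (1), it follows that $\hat\delta_{ij}\ge d_i$.

Expansion gives $\langle r_i,r_j\rangle=\hat\delta_{ij}-\delta_{ij}$. If this is nonzero, then $d_j>0$, and (1) and the Cauchy-Schwarz inequality give

$$\tfrac12\max(\hat\delta_{ij},\delta_{ij})<|\hat\delta_{ij}-\delta_{ij}|\le d_i.$$

No element of $\mathcal D$ lies in $(d_i,2d_i)$. Hence $\delta_{ij}<\hat\delta_{ij}=d_i$, and the columns are linked. Conversely, linked columns have $\delta_{ij}<d_i\le\hat\delta_{ij}$, so the inner product is nonzero.

For linked columns, (1) now gives $\langle u_i,u_j\rangle\ge\theta\sqrt{d_i/d_j}$. If $d_j<d_i$, this exceeds $1/\sqrt2$. If $d_j<d_i^-$, it would exceed 1. □

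From now on, homogeneous arrays have at least $t_0$ rows. Fix an integer $L>1/(2\theta-1)$.

**Lemma 5** *An induced path in the graph of linked columns has fewer than $L$ edges, and at most one of its edges joins columns of different levels.*

**Proof:** Number the columns of the path $0,\dots,p$, with $p\ge1$. Let $s_q$ be the squared distance from $u_q$ to the span of $u_0,\dots,u_{q-1}$. The vector $u_{q+1}$ is orthogonal to that span but not to $u_q$. So $s_q>0$ for $q<p$, and

$$s_0=1,\qquad s_{q+1}=1-\langle u_q,u_{q+1}\rangle^2/s_q.\tag{2}$$

Since $s+\theta^2/s\ge2\theta$, we have $s_{q+1}\le s_q-(2\theta-1)$, which gives $p<L$. After a change of level, (2) and Lemma 4 give $s_q<1/2$, and this inequality persists along the path. A second change would make some $s_q$ negative. □

### 4.2 The Decomposition

For $d\in\mathcal D\cup\{0\}$, let $\mathcal A(d,m)$ be the class of $\mathcal D$-sets that do not contain $m$ points with all pairwise squared distances greater than $d$. A homogeneous array from such a set, with at least $m$ rows, has all levels at most $d$. Below, "bounded" means bounded in terms of $\mathcal D$ and $m$.

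**Lemma 6** *Every $X\in\mathcal A(d,m)$ has a coloring with a bounded number of colors such that $\max(\delta(x,y),d)$ depends only on the colors of $x$ and $y$.*

**Proof:** Maintain a set of reference points, initially empty, and color each point by its list of distances to them. If this coloring fails, there are $x,x'$ of one color and $y,y'$ of one color with

$$\max(\delta(x,y),d)\ne\max(\delta(x',y'),d).\tag{3}$$

Record $(x,x',y,y')$ as a new row, add these points to the reference set, and repeat. It suffices to bound the number of rows.

If there are too many, pass to a homogeneous subarray with at least $m$ rows. The points of its first row were reference points when its second row was chosen. Together with the symmetry of $\hat\delta$, this gives $\hat\delta_{xy}=\hat\delta_{x'y}=\hat\delta_{x'y'}$. By Lemma 4, $\max(\delta_{ij},d)=\max(\hat\delta_{ij},d)$ for all columns $i,j$. This contradicts (3). □

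For the next two lemmas, let $d^->0$, and let $X\in\mathcal A(d,m)$ be connected in the graph $G_1$ that joins distinct points when $\delta(x,y)<d$. Put $\rho=d^-/d<1/2$, and choose $t$ with

$$1-\rho+\rho/t<2(1-\rho)^2.\tag{4}$$

The *core* $K$ of $X$ consists of those $z\in X$ for which $\{x\in X\mid\delta(x,z)\le d^-\}$ contains a regular simplex with $2t+1$ vertices and squared side $d^-$.

In both proofs we fix a root $o$. The *route* of a point in a graph is the list of the first $L+1$ vertices of a shortest path from it to $o$, padded with copies of $o$ if necessary. When routes form the rows of a homogeneous array, a repetition in one row occurs in all rows. The repeated column is then constantly $o$ and has level 0.

**Lemma 7** *$K\in\mathcal A(d^-,m')$ for a bounded $m'$.*

**Proof:** Suppose $K$ has very many points at pairwise squared distance at least $d$. For each such point $z$, form a row from its route in $G_1$ and a simplex witnessing $z\in K$. Pass to a homogeneous subarray with at least $m$ rows.

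The column of the points $z$ has level $d$. A route column of level $d$ is linked to the next one. If all route columns had level $d$, they would form an induced path with $L$ edges, contrary to Lemma 5. So links connect the column of $z$ to a column of level less than $d$.

Each simplex column is linked to the column of $z$. Two simplex columns of level less than $d$ would not be linked to each other, and would give an induced path with two changes of level. Hence there is a set $Z$ of $2t$ simplex columns of level $d$. Their unit vectors have pairwise inner products $1-\rho$.

Take a shortest path of links $i_0,\dots,i_p$ from the columns of level less than $d$ to $Z$. Let $v$ be the unit vector in the direction of the component of $u_{i_{p-1}}$ orthogonal to $u_{i_0},\dots,u_{i_{p-2}}$. No column of $Z$ is linked to any of $i_0,\dots,i_{p-2}$. Thus $u_j\perp v$ if $j\in Z$ is not linked to $i_{p-1}$. If it is linked, then

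$$\langle u_j,v\rangle>\sqrt2\,(1-\rho).\tag{5}$$

Indeed, for $p=1$ the inner product is at least $(1-\rho)/\sqrt\rho$. For $p\ge2$ it is at least $(1-\rho)/\sqrt{s_{p-1}}$, in the notation of (2), and $s_{p-1}<1/2$ because the first edge changes level.

Choose $t$ columns of $Z$ that are all linked, or all not linked, to $i_{p-1}$. The average $c$ of their unit vectors satisfies $\|c\|^2<2(1-\rho)^2$ by (4). In the first case, (5) gives $\langle c,v\rangle>\|c\|$, which is impossible. In the second case, $c\perp v$ and $\langle u_{i_p},c\rangle=1-\rho$. The unit vector $u_{i_p}$ then has squared component greater than $1/2$ along each of the orthogonal directions $c$ and $v$, which is also impossible. □

Let $G_2$ be obtained from $G_1$ by deleting the edges $xy$ with $x,y\in K$ and $\delta(x,y)=d^-$.

**Lemma 8** *Every component of $G_2$ belongs to $\mathcal A(d^-,m'')$ for a bounded $m''$.*

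**Proof:** Suppose a component has very many points at pairwise squared distance at least $d$. Choose $o$ in that component and use the routes of these points in $G_2$ as rows. Pass to a homogeneous subarray with at least $\max(m,m',2t+1)$ rows, in which membership in $K$ is constant along columns. By Lemma 7, columns in $K$ have level at most $d^-$. Therefore linked columns consist of equal or $G_2$-adjacent points.

Conversely, let columns $i,j$ be $G_2$-adjacent, with $d_i\in\{d,d^-\}$. We claim they are linked. This is clear if $d_i=d$. If $d_i=d^-$ and they are not linked, then $\hat\delta_{ij}=\delta_{ij}=d^-$. Column $i$ is then a simplex witnessing that both $x_i^1$ and $x_j^1$ lie in $K$. So their edge was deleted, a contradiction.

Number the columns $0,\dots,L$. Column 0 has level $d$. Let $p$ be the first column of level less than $d^-$, or $p=L$ if there is none. By the two preceding paragraphs, columns $0,\dots,p$ form an induced path of links. Lemma 5 gives $p<L$, so $d_p<d^-$. By Lemma 4, the path changes level at least twice. This contradicts Lemma 5. □

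### 4.3 Proof of Theorem 2

Call a class of $\mathcal D$-sets *good* if it has the following property. In every infinite sequence of its members, with points labelled from a common finite set, some member embeds in a later one, preserving distances and labels.

Call $X$ a *$c$-sum* of the parts of a partition if it has a coloring with $c$ colors such that the distance between points in different parts depends only on their colors.

For fixed $c$, the $c$-sums of members of a good class form a good class. To see this, pass to a subsequence with the same table of distances between colors, and add the colors to the labels. Higman's lemma [10] says that finite sequences over a well-quasi-ordered set are well-quasi-ordered. So the parts of some member embed in distinct parts of a later member. The common table makes the union of these maps an embedding.

We show by induction on $d$ that $\mathcal A(d,m)$ is good for every $m$. Members of $\mathcal A(0,m)$ have bounded size, so that class is good. Let $d>0$. By Lemma 6, each member of $\mathcal A(d,m)$ is a $c$-sum of its $G_1$-components, with $c$ bounded. It therefore suffices to treat connected members $X$. If $d^-=0$, these are single points.

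If $d^->0$, consider $x,y$ in different components of $G_2$. When they are not both in $K$, we have $\delta(x,y)\ge d$, and Lemma 6 for $(X,d)$ determines the distance from their colors. When both are in $K$, we have $\delta(x,y)\ge d^-$, and Lemma 6 for $(K,d^-)$ does the same, by Lemma 7. Combine the two colorings with membership in $K$. This exhibits $X$ as a $c'$-sum of its $G_2$-components, with $c'$ bounded. Lemma 8 completes the induction.

In particular, the class $\mathcal A(\max\mathcal D,2)$ of all $\mathcal D$-sets is good. Suppose there were obstructions over $\Sigma$ of strictly increasing orders. Delete the last row and column of each. What remains is the Gram matrix of a $\mathcal D$-set, whose points we label by the entries of the deleted row. One labelled set embeds in a later one. So one obstruction is a proper principal submatrix of another, which is impossible. □

## 5 Recognition Complexity

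### 5.1 A Dichotomy

**Theorem 3** *Let $\Sigma$ be an alphabet. If $N(\Sigma)<\infty$, and in particular if $\kappa(\Sigma)>2$, then* LOC$(\Sigma)$ *is solvable in polynomial time. If $N(\Sigma)=\infty$, it is not solvable in polynomial time unless* FPT $=$ W[1].

**Proof:** Suppose $N(\Sigma)<\infty$. Positive diagonal scaling preserves obstructions and their sign patterns. By Lemma 2, every obstruction in $B$ has order at most $\max(3,N(\Sigma))$. Check the first order conditions, and then examine all subsets of $S\cup T$ up to that size. Symmetric Gaussian elimination identifies each obstruction and gives a negative vector for it. Theorem 1 then decides the instance.

Suppose $N(\Sigma)=\infty$. We reduce from the problem of deciding whether a graph $H$ has a clique of size $k$, which is W[1]-complete with parameter $k$ [7]. By exhaustive search, in time depending only on $k$, find an obstruction $M$ over $\Sigma$ of order at least $2k$. Choose $k$ indices of the same sign in its sign pattern, and let $S$ consist of all the others.

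Replace each chosen index $i$ by copies $(i,v)$, $v\in V(H)$, and let $T$ be the set of copies. The entry between distinct copies $(i,v)$ and $(j,v')$ is $M_{ij}$ if $i\ne j$ and $vv'$ is an edge, and is 2 otherwise. All other entries are inherited from $M$.

An obstruction containing an entry 2 has order two and is not active. Every other obstruction uses at most one copy of each index, so it is a copy of all of $M$. Hence an active obstruction exists exactly when $H$ has a $k$-clique.

Each index of $M$ has a positive entry with an index of the opposite sign. Otherwise it could be dropped from a negative vector. So Lemma 3 applies, and a polynomial algorithm for LOC$(\Sigma)$ would decide the clique problem in time $f(k)|V(H)|^{O(1)}$. □

### 5.2 Tuning a Schur Complement

Fix a rational $\lambda>2$, and define $r\in(0,1)$ by $r+1/r=\lambda$. For a rooted graph $F$ with adjacency matrix $A$, put $M(F)=\lambda I+A$. Call $F$ *admissible* if $M(F)$ is positive definite, and then let

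$$h(F)=\min\{y^TM(F)y\mid y_{\rm root}=1\}.$$

A single vertex has $h=\lambda$. From disjoint admissible graphs with values $h_1,\dots,h_s$, we form a new rooted graph in two ways.

**Star operation.** Join a new root to the old roots. This gives $h=\lambda-\sum1/h_i$.

**Clique operation.** Make the new root and the old roots a clique. The reduced matrix on the old roots is $J+\operatorname{diag}(h_i-1)$. Put $\Gamma=\sum1/(h_i-1)$. This matrix is positive definite if all $h_i>1$. It is also positive definite if one $h_i$ is less than 1, the others exceed 1, and $1+\Gamma<0$, because its determinant is $(1+\Gamma)\prod(h_i-1)$. In both cases

$$h=\lambda-1+\frac1{1+\Gamma}.\tag{6}$$

For either operation, the new graph is admissible when $h>0$. The greedy constructions below adapt those of Shearer [19] and of Jiang and Polyanskii [12].

**Lemma 9** *Let $\lambda>\lambda^*$ be a fixed rational. For small $\epsilon>0$, one can construct in time polynomial in $1/\epsilon$ an admissible graph $F$ of bounded degree, with $O(\log(1/\epsilon))$ vertices, such that $\epsilon\le1-h(F)\le3\epsilon$.*

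**Proof:** We show that every $\tau\in[r,1]$ is approximated, with error exponentially small in $\ell$, by a graph specified by $\ell$ bounded integers. It then suffices to take $\tau=1-2\epsilon$ and try all sequences of length $O(\log(1/\epsilon))$.

*Case 1: $\lambda\ge2.35$.* Here $q=r+1/\lambda<1$. Start with $\tau_0=\tau$. Given $0<\tau_i\le1/r$, choose an integer $j_i\in[0,\lambda^2]$ such that

$$1/\tau_{i+1}:=\lambda-\tau_i-j_i/\lambda\in[r,q).$$

Begin with a single vertex, so that $h_\ell=\lambda\ge\tau_\ell$. For $i=\ell-1,\dots,0$, apply the star operation to the current graph and $j_i$ single vertices. Then $h_i=\lambda-j_i/\lambda-1/h_{i+1}$, and

$$0\le h_i-\tau_i\le q^2(h_{i+1}-\tau_{i+1}).$$

*Case 2: $\lambda^*<\lambda<2.35$.* We first need a *seed*, that is, an admissible graph with $r<h<1$. A root with $a$ pendant vertices and $b$ pendant two-vertex paths has

$$h=\lambda-a/\lambda-b\lambda/(\lambda^2-1).$$

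This increases with $\lambda$, while $r$ decreases. So it is enough to check the endpoints in the following table.

| range of $\lambda$ | $(a,b)$ | $r$ at left end | $h$ at left end | $h$ at right end |
|---|---|---|---|---|
| $(\lambda^*,2.09]$ | $(1,1)$ | $\rho_0^{-1/2}$ | $\rho_0^{-1/2}$ | 0.991 |
| $[2.09,2.16]$ | $(0,2)$ | 0.742 | 0.849 | 0.981 |
| $[2.16,2.30]$ | $(3,0)$ | 0.672 | 0.771 | 0.996 |
| $[2.30,2.35]$ | $(2,1)$ | 0.582 | 0.894 | 0.979 |

In the first row, the equation $h=r$ simplifies to $r^6+r^4=1$, that is, $\lambda=\lambda^*$. The rest of the proof uses only the seed and the bounds $2<\lambda<2.35$.

Put $g=r/(1-r)$. Then $g+g^2=1/(\lambda-2)$, so $g>1$. A *load* is a list of admissible graphs with all $h_i>1$, and its value is $\Gamma=\sum1/(h_i-1)$. Applying the clique operation to a load and appending $j$ single vertices gives a load of value

$$\psi(\Gamma)+\frac j{\lambda-1},\qquad\text{where }\ \psi(\Gamma)=\frac{1+\Gamma}{1+(\lambda-2)(1+\Gamma)}.$$

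On $[0,\infty)$, the map $\psi$ is increasing with Lipschitz constant $(\lambda-1)^{-2}<1$. Also $\psi(g)=g$ and $\psi(\infty)=g+g^2>g+1$. Hence every $\gamma\ge g$ equals $\psi(\gamma')+j/(\lambda-1)$ for some integer $j\ge0$ and some $\gamma'\in[g,\psi^{-1}(g+1)]$. Expand in this way $\ell$ times, and replace the last remainder by the empty load. This approximates $\gamma$ with exponentially small error, and the integers used are bounded when $\gamma$ is.

The star operation on one graph acts by $\phi(h)=\lambda-1/h$. This map fixes $r$, and its iterates on $(r,1/r)$ increase to $1/r>1$. Apply it to the seed until the last value $h_1<1$ is reached, and call the resulting graph $F_1$. Then $h_1\ge1/(\lambda-1)$, so

$$E:=1/(1-h_1)\ge1+g+g^2.$$

Apply the clique operation to $F_1$ together with a load of value $\gamma<E-1$. By (6), the result has $h=\lambda-1-1/\xi$, where $\xi=E-1-\gamma$. Every $\xi\in[g,g^2]$ corresponds to a bounded $\gamma\ge g$, and can therefore be approximated. The corresponding values of $h$ fill an interval $[r,r']$ with $r'>r$. A fixed iterate of $\phi$ maps this interval onto one containing $[r,1]$. These last maps are Lipschitz near the intervals concerned, so the error remains exponentially small. □

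### 5.3 Hardness for Small Spacing

**Theorem 4** *If $\Sigma$ is an alphabet with $\kappa(\Sigma)<\kappa^*$, then* LOC$(\Sigma)$ *is coNP-complete, even when all couplings lie in $\Sigma$.*

**Proof:** Membership in coNP follows from Theorem 1. Choose $a<b$ attaining the spacing. Then $\lambda=(1-a)/(b-a)>\lambda^*$. Put $\beta=\lambda-1$. By Lemma 9, fix an admissible $F_0$ with $1/\beta<h(F_0)<1$, and let $\eta=h(F_0)-1/\beta\in(0,1)$.

Given a graph $H$ on $\{1,\dots,n\}$ and $k\le n$, it is NP-hard to distinguish $\alpha(H)\le k$ from $\alpha(H)\ge k+2\eta\beta^2$. The constant gap is obtained by taking disjoint copies of a stable set instance. By Lemma 9, construct $F$ such that $W=1/(1-h(F))$ satisfies

$$1+\frac n\beta+\frac n{\eta\beta^2}\le W=O(n).$$

Put $R(s)=1+p/\beta+s/(\eta\beta^2)$, where $p$ is the largest integer with $R(k)\le W$. Then $p\ge n$ and $R(k)>W-1$.

Build a graph as follows.

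1. Attach a copy of $F_0$ at each vertex of $H$, identifying that vertex with the root.
2. Form a clique from the root of $F$ and $p$ new vertices.
3. For $i\le n$, join the $i$th new vertex to vertex $i$ of $H$.

Let $M$ be $\lambda I$ plus its adjacency matrix. Let $T=V(H)$, and let $S$ consist of the other vertices. Write $x\ge0$ for the variables on $H$, $z$ for the root of $F$, and $m_1,\dots,m_p$ for the new vertices. Put $q=z+\sum m_i$ and $m_i'=m_i+x_i/\beta$, with $x_i=0$ for $i>n$. Minimizing the quadratic form of $M$ over all remaining variables and completing squares gives

$$-\frac{z^2}W+q^2+\beta\|m'\|^2+x^T(\eta I+A_H)x,\qquad z=q-e^Tm'+\frac{e^Tx}\beta.\tag{7}$$

Write $\alpha=\alpha(H)$. Since $\eta<1$, Proposition 1 shows that the last term of the form is at least $\eta(e^Tx)^2/\alpha$. By the Cauchy-Schwarz inequality, the form is therefore at least

$$z^2\left(\frac1{R(\alpha)}-\frac1W\right).$$

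Equality holds, with $z=1$, when $q=1/R(\alpha)$, $m_i'=-1/(\beta R(\alpha))$, and $x$ equals $1/(\eta\beta R(\alpha))$ on a maximum stable set and 0 elsewhere.

If $\alpha\le k$, there is thus no negative vector with $y_T\ge0$. In the other case $R(\alpha)>W+1$, and we obtain such a vector with

$$y^TMy<-\frac1{W(W+1)}.$$

Its entries are bounded by a polynomial in $n$. On $F$, this follows from Cramer's rule, since $F$ has $O(\log n)$ vertices and bounded degree and $\lambda$ is a fixed rational. Elsewhere it follows from the displayed values.

Now add $n'$ isolated vertices to $S$, and extend $M$ accordingly. Give each the value $-e^Ty/n'$. This makes the sum of all entries zero and increases the form by $\lambda(e^Ty)^2/n'$. For a suitable polynomial $n'$, the vector remains negative. Finally set

$$Q=aJ+\frac{1-a}\lambda M.$$

This matrix has unit diagonal and off-diagonal entries $a$ and $b$. Since $aJ$ is semidefinite and vanishes on vectors of sum zero, $Q$ has a negative vector with $y_T\ge0$ exactly when $\alpha>k$. Every vertex of $T$ has a neighbor in $S$, so Lemma 3 completes the reduction. □

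### 5.4 Sharpness of the Constants

For a single nonzero letter, the threshold is exact.

**Corollary 2** *Let $c\in(0,1)$ be rational. Then* LOC$(\{0,c\})$ *is solvable in polynomial time if $c>1/\lambda^*=0.4950\ldots$, and is coNP-complete if $c<1/\lambda^*$.*

**Proof:** The matrix $I+cA$ is semidefinite exactly when the least eigenvalue of $A$ is at least $-1/c$. Apply Proposition 2 and Theorem 3 in the first case, and Theorem 4 in the second. □

**Corollary 3** *For every rational $\kappa\in(\kappa^*,2)$ there are two alphabets of spacing $\kappa$, one for which* LOC *is solvable in polynomial time and one for which it is coNP-complete.*

**Proof:** Let $\lambda=\kappa/(\kappa-1)\in(2,\lambda^*)$. The first alphabet is $\{0,1/\lambda\}$.

For the second, take a root with three pendant vertices, and join two of those vertices by an edge of weight $\lambda b$. This weighted graph has

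$$h=\lambda-\frac1\lambda-\frac2{\lambda(1+b)}.$$

The value is less than 1 at $b=0.8$ and greater than 1 at $b=1$. So $r<h<1$ for some rational $b\in(0.8,1)$. Use this graph as the seed in Case 2 of Lemma 9. The proof of Theorem 4, with $a=0$ and this $\lambda$, then applies to $\{0,1/\lambda,b\}$. Since $(1-1/\lambda)/(1-b)>2$, the spacing of this alphabet is $\kappa$. □

## 6 Concluding Remarks

The polynomial test for the Motzkin-Straus program extends to every alphabet of spacing greater than 2, with arbitrary vertex weights. The following points are not settled here.

- When $\kappa^*<\kappa(\Sigma)\le2$, Theorem 3 still applies, but we have no general procedure for deciding whether $N(\Sigma)$ is finite. Its hardness half also uses couplings greater than 1 and the assumption FPT $\ne$ W[1]. Does $N(\Sigma)=\infty$ always imply coNP-completeness?
- The degree of the polynomial in Theorem 3 depends on $N(\Sigma)$, and the proof of Theorem 2 gives no explicit bound on this number.
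- The parametrized program of [9], which has an additional spherical constraint, is not covered by these results.
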